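# The Exact Worst-Case Error of Polynomial-Time Ordinal Embedding under the Noisy XOR Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal embedding predicts distance comparisons among $n$ objects from a noisy sample. We ask whether a non-convex method, or any other efficient method, can guarantee a lower error than the classical hinge-loss semi-definite program. We answer this for arbitrary sampling distributions and embeddings of bounded radius, assuming that random noisy 3-XOR and 4-XOR are hard. Suppose that the signed distance gaps of some embedding are distributed approximately as a fixed bounded variable $Z$ with $\mathbb EZ\ge0$. The following hold up to an arbitrarily small additive constant. i) The hinge loss attains error $\frac12\inf_{\lambda\ge0}\mathbb E(1-\lambda Z)_+$ from $O(n)$ comparisons. So does every local minimum of a smoothed non-convex version in a large constant dimension. ii) No polynomial-time learner has a smaller worst-case error from $n^{3/2-\theta}$ triplets or $n^{2-\theta}$ quadruplets, for any $\theta>0$. iii) From $O(n^{3/2}\log n)$ triplets or $O(n^2)$ quadruplets, a polynomial-time predictor attains the statistically optimal worst-case error. The two errors can be as far apart as $1/2$ and $0$. Only ii) uses the hardness assumption.

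## 1 Introduction

Ordinal embedding places $n$ objects in a Euclidean space, using answers to questions of the form

*"Are objects $i$ and $j$ closer to each other than objects $l$ and $k$?"*

A general question is a quadruplet, and a question with $l=i$ is a triplet. Some answers are wrong, and a method is judged by how well it predicts new ones.

The problem goes back to Shepard and Kruskal [2], [3]. Its best-known modern formulations are GNMDS [4], which minimizes a hinge loss by semi-definite programming (SDP), CKL [5], and STE/TSTE [6]. Ma et al. [1] placed these in one classification framework, called generalized ordinal embedding (GOE), and optimized the coordinates directly by a stochastic method. They observed that local minima did little harm, as did Vankadara et al. [7], and they asked when a non-convex method reaches a global optimum. Behind this lies a more basic question. Among all losses, dimensions and efficient algorithms, what is the best accuracy that can be guaranteed, and do local minima attain it?

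We answer this question in the distribution-free setting. Let $r=3$ for triplets and $r=4$ for quadruplets. We describe the noise by a *profile* $\rho$. This is the law of the label multiplied by the difference of the two squared distances, under some embedding of bounded radius. Two numbers matter:

- $e_{\rm hinge}(\rho)$ is half the largest mass of a part of $\rho$ with *mean zero*.
- $e_{\rm stat}(\rho)$ is half the largest mass of a part of $\rho$ that is *symmetric*.

The table gives the best worst-case error from $m$ comparisons, over distributions whose profile is close to $\rho$. Each entry is exact up to an arbitrarily small $\varepsilon$. The constant $C$ depends on $\rho$, the radius and $\varepsilon$, and $\theta>0$ is arbitrary.

| Number of comparisons | Polynomial time | Unlimited time |
|---|---|---|
| $Cn\le m\le n^{r/2-\theta}$ | $e_{\rm hinge}(\rho)$, if noisy $r$-XOR is hard | $e_{\rm stat}(\rho)$ |
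| $m\ge Cn^{r/2}\log n$ | $e_{\rm stat}(\rho)$ | $e_{\rm stat}(\rho)$ |

The main contributions are the following.

- We show that every mean-zero profile can be hidden. Under the noisy XOR assumption, comparisons that have nearly this profile, in constant dimension, cannot be told apart from comparisons with random labels. This gives the exact lower bound for every $\rho$. It applies to all polynomial-time learners, including those that do not output an embedding.
- We show that GNMDS with bounded norms attains this bound. So does every local minimum of a smoothed non-convex version in a sufficiently large constant dimension.
- We give a polynomial-time learner that reaches $e_{\rm stat}$ from $O(n^{3/2}\log n)$ triplets or $O(n^2)$ quadruplets. Both exponents in the lower bound are therefore tight. Under the assumption, triplets are polynomially cheaper than quadruplets for efficient learners.

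Earlier work treats statistics and computation separately. Jain et al. [8] bound the excess surrogate risk for uniformly sampled triplets. Alon et al. [9] and Arvanitakis et al. [10] determine the sample complexity without regard to running time. Arvanitakis, Chatziafratis and Luo [11] show, under the Unique Games Conjecture, that it is hard to find an embedding that beats chance on a nearly satisfiable list of triplets. Their result does not address general predictors or the effect of more data. Landscapes are studied in [12] for ordinal data, and in [13], [14] for complete, exact distances.

The closest precedent is due to Daniely, Linial and Shalev-Shwartz [15]. They proved a conditional gap between statistical and computational sample complexity for 3-sparse halfspaces, but their bounds determine neither the exponent nor the error. Barak and Moitra [16] relate the exponent $3/2$ to 3-XOR for uniformly sampled tensors. Ben-David et al. [17] show that the hinge loss is essentially optimal among convex surrogates. Barak, Kindler and Steurer [18] take the optimality of a basic SDP for random constraint problems as a hypothesis. Here an exact optimality statement is derived from XOR alone. Borrowed techniques are credited where they are used.

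**Organization.** Section 2 states the model. Section 3 develops the two learners, and Section 4 gives the upper and lower bounds. Section 5 draws two consequences, and Section 6 concludes. The proofs are in the appendix.

## 2 Generalized Ordinal Embedding with Noise

Vectors and matrices are bold, $[n]=\{1,\dots,n\}$, and $z_+=\max(z,0)$. The letter $C$ denotes an absolute constant unless a dependence is stated. $W_1$ is the Wasserstein distance, that is, the least value of $\mathbb E|Z-Z'|$ over couplings of two laws.

An embedding is a matrix $\boldsymbol X=(\boldsymbol x_1,\dots,\boldsymbol x_n)\in\mathbb R^{p\times n}$, and its *radius* is $\max_i\|\boldsymbol x_i\|$. Let $\mathcal Q_4=[n]^4$, and let $\mathcal Q_3$ consist of the tuples $(i,j,i,k)$, also written $(i,j,k)$. The *gap* of $q=(i,j,l,k)$ is
$$\Delta_q(\boldsymbol X)=\|\boldsymbol x_l-\boldsymbol x_k\|^2-\|\boldsymbol x_i-\boldsymbol x_j\|^2 .$$
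It is linear in the Gram matrix $\boldsymbol G=\boldsymbol X^\top\boldsymbol X$. A comparison $q$ with label $y\in\{\pm1\}$ is *satisfied* if $y\Delta_q(\boldsymbol X)>0$.

A learner receives $m$ independent samples $(q_t,y_t)$ from an unknown distribution $\mathcal D$ on $\mathcal Q_r\times\{\pm1\}$. It outputs a table $h:\mathcal Q_r\to[-1,1]$, which predicts $+1$ on $q$ with probability $(1+h(q))/2$. The error of $h$ is
$$\operatorname{err}(h)=\tfrac12\,\mathbb E_{\mathcal D}[1-yh(q)].$$
The error of the learner is the expectation of $\operatorname{err}(h)$ over the sample and the learner's own randomness.

**Definition 1.** The *profile* of $\boldsymbol X$ on $\mathcal D$ is the law of $y\Delta_q(\boldsymbol X)$. Fix $R\ge2$ and a probability measure $\rho$ on $[-1,1]$ with non-negative mean. The class $\mathcal P_r(n,\rho,\delta)$ consists of all $\mathcal D$ for which some embedding of radius at most $R$, in any dimension, has a profile within $W_1$-distance $\delta$ of $\rho$.

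The interval $[-1,1]$ fixes the scale. A negative mean can be removed by reversing all labels. The profile determines the risk of $\boldsymbol X$ under every loss that is a function of the signed gap, whether convex or not. Define
$$e_{\rm hinge}(\rho)=\frac12\inf_{\lambda\ge0}\int(1-\lambda z)_+\,d\rho(z),\qquad e_{\rm stat}(\rho)=\frac12\inf_f\int(1-f(z))\,d\rho(z),$$
where $f$ ranges over odd continuous functions from $\mathbb R$ to $[-1,1]$.

**Lemma 1.** *Among measures $\mu$ with $0\le\mu\le\rho$, the largest mass of one with $\int z\,d\mu=0$ is $2e_{\rm hinge}(\rho)$. The largest mass of a symmetric one is $2e_{\rm stat}(\rho)$.*

In particular, $e_{\rm stat}\le e_{\rm hinge}\le1/2$. The first identity is a form of the known relation between the hinge loss and buffered probabilities [19]. Appendix A proves both identities.

The computational lower bound uses the following standard assumption, also called sparse learning parity with noise.

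**Assumption 1 (noisy $r$-XOR).** Draw a uniform assignment to $N$ binary variables, and draw $\lfloor N^{r/2-\theta}\rfloor$ independent uniform $r$-subsets of the variables. In the planted case, each subset comes with its parity, flipped independently with probability $\nu$. In the null case, it comes with an independent fair bit. For all constants $\nu\in(0,1/2)$ and $\theta>0$, every randomized polynomial-time test distinguishes the two cases with advantage $o(1)$.

Assumptions of this kind go back to Feige [20] and Alekhnovich [21]. The exponent $r/2$ is supported by sum-of-squares lower bounds [22]. See [23] for a recent account.

## 3 Development of the Learners

### 3.1 The Hinge Loss and Its Limitation

Write $\widehat H(\boldsymbol X)=\frac1m\sum_t(1-y_t\Delta_{q_t}(\boldsymbol X))_+$. The first learner has a convex version, which is GNMDS with bounded norms. It also has a non-convex version in the spirit of [1].

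> **Algorithm 1.** *Input:* the sample, a radius $R_1\ge1$ and, for the non-convex version, a dimension $p$.
>
> *Convex version.* Minimize $\widehat H$ over Gram matrices $\boldsymbol G\succeq0$ with all $g_{ii}\le R_1^2$.
>
> *Non-convex version.* Put $\tau=R_1^2/\sqrt p$ and $\ell(z)=\tau\log(1+e^{(1-z)/\tau})$. Take any local minimizer of $F(\boldsymbol X)=\frac1m\sum_t\ell(y_t\Delta_{q_t}(\boldsymbol X))$ over embeddings in $\mathbb R^p$ of radius at most $R_1$.
>
> *Output:* $h(q)=\max\{-1,\min\{1,\Delta_q\}\}$, evaluated at the solution.

**Example 1.** Let $0<\eta<1/2$. Let $\rho$ have mass $1-\eta$ at $\eta$ and mass $\eta$ at $-(1-\eta)$. An embedding with this profile satisfies all but an $\eta$ fraction of the comparisons. The mean of $\rho$ is zero, however, so no rescaling of this embedding has hinge risk below $1$. Here $e_{\rm hinge}=1/2$ and $e_{\rm stat}=0$.

A bounded non-convex loss would discount the rare large violations in this example, so it looks like the natural remedy. Section 4.2 shows that, under Assumption 1, no efficient remedy works in the worst case until the sample is much larger.

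### 3.2 A Lifted Relaxation for Larger Samples

To reach $e_{\rm stat}$ we must compete with non-linear functions of the gap. As in [24], we approximate them by polynomials. A polynomial in the gap lies in a constant multiple of the convex set
$$\mathcal C_3=\operatorname{conv}\{(i,j,k)\mapsto a_ib_jc_k\},\qquad\mathcal C_4=\operatorname{conv}\{(i,j,l,k)\mapsto a_ib_jc_ld_k\},$$
where all factors are signs. We relax these sets as follows, using vectors in the unit ball of a Hilbert space.

The set $\mathcal K_4$ consists of the tables $T(i,j,l,k)=\langle\boldsymbol u_{ij},\boldsymbol u'_{lk}\rangle$. The set $\mathcal K_3$ consists of the tables that can be written as
$$T(i,j,k)=\langle\boldsymbol a_i,\boldsymbol u_{jk}\rangle=\langle\boldsymbol b_j,\boldsymbol u'_{ik}\rangle=\langle\boldsymbol c_k,\boldsymbol u''_{ij}\rangle, \tag{1}$$
with
$$\langle\boldsymbol u_{jk},\boldsymbol u_{j'k'}\rangle=\langle\boldsymbol u_{jk'},\boldsymbol u_{j'k}\rangle\quad\text{for all }j,k,j',k'. \tag{2}$$
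All constraints are linear in a Gram matrix of order $O(n^2)$, so $\mathcal K_r$ is convex. It contains $\mathcal C_r$, as one sees from one-dimensional vectors such as $u_{jk}=b_jc_k$.

> **Algorithm 2.** *Input:* the sample and a bound $\Lambda\ge1$.
>
> *Output:* a table $h\in\Lambda\mathcal K_r$ with $\|h\|_\infty\le1$ that maximizes $\frac1m\sum_ty_th(q_t)$.

Both SDPs have bounded feasible sets, and half the identity matrix is strictly feasible in each. They can therefore be solved to accuracy $1/m$ in polynomial time. The bounds below absorb this accuracy.

## 4 Error Analysis

### 4.1 Upper Bounds

The first lemma holds for every training set.

**Lemma 2.** *Let $\boldsymbol X$ be a local minimizer in the non-convex version of Algorithm 1. Let $\boldsymbol U$ be an embedding of radius at most $R_1$ in any dimension. Then $\widehat H(\boldsymbol X)\le\widehat H(\boldsymbol U)+300R_1^2/\sqrt p$.*

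The proof perturbs $\boldsymbol X$ by a random projection of $\boldsymbol U$, following the idea that Mei et al. [25] used for linear objectives.

**Theorem 1.** *For every $\mathcal D$ and every $\boldsymbol U$ of radius at most $R_1$, the convex version of Algorithm 1 has error at most*
$$\tfrac12\,\mathbb E_{\mathcal D}(1-y\Delta_q(\boldsymbol U))_++CR_1^2\sqrt{n/m}.$$
*The non-convex version obeys the same bound with the extra term $150R_1^2/\sqrt p$, however the local minimizer is chosen.*

Appendix B proves both statements.

For a set $\mathcal F$ of tables, let $\operatorname{Rad}_m(\mathcal F)$ be the maximum, over all lists $q_1,\dots,q_m$, of
$$\frac1m\,\mathbb E\sup_{T\in\mathcal F}\sum_t\sigma_tT(q_t),$$
where the $\sigma_t$ are independent fair signs.

**Lemma 3.** *We have $\operatorname{Rad}_m(\mathcal C_r)\le C\sqrt{n/m}$ and $\operatorname{Rad}_m(\mathcal K_4)\le Cn/\sqrt m$. If $n\ge3$ and $m\ge n^{3/2}$, then*
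$$\operatorname{Rad}_m(\mathcal K_3)\le n^{-1/4}+C\Big(\frac{n^{3/2}\log n}{m}\Big)^{1/4}.$$

The last bound must hold for arbitrary lists of triplets. Its proof adapts the decomposition and reweighting methods developed for semi-random refutation [26]–[28]. The general link between refutation and agnostic learning is due to Kothari and Livni [29].

**Theorem 2.** *Let $P(z)=\sum_sp_sz^s$ be an odd polynomial with $|P|\le1$ on $[-4R^2,4R^2]$, and let $\Lambda\ge\max\{1,\sum_s|p_s|(20R^2)^s\}$. For every $\mathcal D$ and every $\boldsymbol X$ of radius at most $R$, Algorithm 2 has error at most*
$$\tfrac12\,\mathbb E_{\mathcal D}[1-P(y\Delta_q(\boldsymbol X))]+\Lambda\operatorname{Rad}_m(\mathcal K_r)+1/m.$$
*The same holds with $\mathcal C_r$ in place of $\mathcal K_r$, in both the algorithm and the bound, if exponential time is allowed.*

Appendix C proves Lemma 3 and Theorem 2.

### 4.2 Lower Bounds

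The construction combines three facts.

1. Rotating a uniform point of an interval, with wrap-around, produces a displacement that has mean zero and takes two values. Every mean-zero two-point law arises in this way.
2. The integer whose binary expansion is $w\oplus w'$ is a squared Euclidean distance between points that encode $w$ and $w'$.
3. When a constant is added to a binary number, whether a given bit changes depends only on the lower bits. A rotation can therefore be encrypted one bit at a time.

We identify $\{0,\dots,2^B-1\}$ with $\{0,1\}^B$, taking bit $0$ as the least significant, and write $\oplus$ for bitwise addition. Fix $B$ and $\nu\in(0,1/2)$. Fix also $K$ components, where component $\kappa$ has a probability $\pi_\kappa$, a scale $L_\kappa\in[0,2]$ and a step $s_\kappa\in\{0,\dots,2^B-1\}$. None of these depends on $N$.

*Objects.* The secret $\zeta$ consists of independent uniform strings $\zeta_{g,v}\in\{0,1\}^B$, for $g\in[r]$ and $v\in[N]$. For $g<r$ there is an object $(\kappa,g,v)$ with hidden code $\zeta_{g,v}$. For each $c\in\{0,1\}^B$ there is an object $(\kappa,r,v,c)$ with hidden code $\zeta_{r,v}\oplus c$. We call the second entry of an object its group. There are $K(r-1+2^B)N$ objects in all.

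*Samples.* Draw independently a component $\kappa\sim\pi$, a fair label $y$, uniform indices $v_1,\dots,v_r$, and a string $\xi$ of $B$ independent Bernoulli$(\nu)$ bits. Put
$$a=\zeta_{1,v_1}\oplus\zeta_{2,v_2},\qquad a'=(a+ys_\kappa)\bmod2^B,\qquad c=\Big(\bigoplus_{g=1}^r\zeta_{g,v_g}\Big)\oplus\xi\oplus(a\oplus a'). \tag{3}$$
Let $o_g=(\kappa,g,v_g)$ for $g<r$, and let $o_r=(\kappa,r,v_r,c)$. Output the label $y$ together with $q=(o_1,o_2,o_3,o_4)$ if $r=4$, or $q=(o_1,o_2,o_1,o_3)$ if $r=3$.

Call this distribution $\mathcal D_\zeta$. Let $\mathcal D_0$ be the version in which $c$ is uniform and independent of everything else. Under $\mathcal D_0$ the label is independent of the comparison.

**Lemma 4.** *(a) For each $\zeta$ there is an embedding $\boldsymbol X_\zeta$ in $\mathbb R^{B+1}$, of radius at most $\sqrt2$, such that every sample from $\mathcal D_\zeta$ has*
$$\Delta_q(\boldsymbol X_\zeta)=L_\kappa2^{-B}\big((a'\oplus\xi)-a\big).$$
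*(b) Suppose that Assumption 1 holds, and let $M\le N^{r/2-\theta}$ for a constant $\theta>0$. Draw $\zeta$ once. Every polynomial-time test distinguishes $M$ samples of $\mathcal D_\zeta$ from $M$ samples of $\mathcal D_0$ with advantage $o(1)$.*

**Theorem 3.** *Fix $r$, $\rho$, $\delta\in(0,1)$ and $\theta>0$.*

*(a) Under Assumption 1, every polynomial-time learner that uses at most $n^{r/2-\theta}$ samples has worst-case error at least $e_{\rm hinge}(\rho)-o(1)$ on $\mathcal P_r(n,\rho,\delta)$. This holds even if the embedding in Definition 1 is required to have dimension at most $\log_2(1/\delta)+6$.*

*(b) Unconditionally, for all large $n$, the class $\mathcal P_r(n,\rho,\delta)$ contains a distribution on which every predictor has error at least $e_{\rm stat}(\rho)$.*

Appendices D and E prove Lemma 4 and Theorem 3. The next theorem, proved in Appendix F, shows that both lower bounds are attained.

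**Theorem 4.** *Fix $r$, $R$, $\rho$ and $\varepsilon>0$. There are $\delta>0$, $R_1$, $\Lambda$ and $C_0$, depending only on these, such that the following hold for all $n\ge C_0$ and all $\mathcal D\in\mathcal P_r(n,\rho,\delta)$.*

*(a) If $m\ge C_0n$, Algorithm 1 has error at most $e_{\rm hinge}(\rho)+\varepsilon$. This covers the convex version, and the non-convex version in any dimension $p\ge C_0$.*

*(b) Algorithm 2 has error at most $e_{\rm stat}(\rho)+\varepsilon$ if $r=3$ and $m\ge C_0n^{3/2}\log n$, or if $r=4$ and $m\ge C_0n^2$.*

*(c) If $m\ge C_0n$, an exponential-time learner has error at most $e_{\rm stat}(\rho)+\varepsilon$.*

Theorems 3 and 4 together give the table in the introduction. Larger values of $R_1$ and $\Lambda$ also work, with a larger $C_0$, so the algorithms need no detailed knowledge of $\rho$.

## 5 Consequences

### 5.1 A Numerical Example

Suppose that the absolute gaps are uniform on $[0,1]$, and that a fraction $\eta\in(0,1/2]$ of the labels is wrong at each gap size. For $\lambda\ge1$ the hinge risk is $\frac{1-\eta}{2\lambda}+\eta(1+\frac\lambda2)$. It is stationary, and hence minimal, at $\lambda=\sqrt{(1-\eta)/\eta}$. Therefore
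$$e_{\rm stat}=\eta,\qquad e_{\rm hinge}=\tfrac12\Big(\eta+\sqrt{\eta(1-\eta)}\Big).$$
With 10% wrong labels, and under Assumption 1, the best polynomial-time guarantee stays at 20% from $Cn$ to $n^{r/2-\theta}$ samples. It then falls to 10%.

The profile records how many labels are wrong at each gap size, and the worst case chooses which ones. The lower bound does not cover the narrower model in which all labels are flipped independently at the same rate.

### 5.2 Global Optimization in the GOE Framework

The construction also limits what can be achieved on the training set itself.

**Corollary 1.** *Suppose that Assumption 1 holds, and fix $\eta,\varepsilon\in(0,1/2)$ and $\theta>0$. Let $p$ and $m$ be efficiently computable functions of $n$ with $C_\varepsilon np\le m\le n^{r/2-\theta}$, where $C_\varepsilon$ is a sufficiently large constant. There is an efficiently sampleable list of $m$ labeled comparisons for which each of the following holds with probability $1-o(1)$.*

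*(a) An embedding of dimension at most $\log_2(1/\eta)+4$ and radius at most $\sqrt2$ has $y\Delta_q\ge\eta/8$ on at least a $1-\eta$ fraction of the list.*

*(b) The embedding in $\mathbb R^p$ returned by any given polynomial-time algorithm satisfies at most a $1/2+\varepsilon$ fraction of the list.*

The proof is in Appendix F.

Consider, for example, the smooth loss $1/(1+e^{z})$ in a dimension $p\ge\log_2(1/\eta)+4$. A constant multiple of the embedding in (a) has loss at most $2\eta$. The embedding in (b) has loss at least $1/4-\varepsilon/2$. For this GOE objective, therefore, no condition that implies polynomial-time convergence to a global optimum can hold on these instances. This includes a Polyak–Łojasiewicz argument with polynomially bounded constants, the route proposed in [1].

## 6 Conclusions

Under the noisy XOR assumption, we have determined the best worst-case error of polynomial-time ordinal embedding for every fixed profile and radius. It equals half the optimally rescaled hinge risk from $Cn$ comparisons up to roughly $n^{3/2}$ triplets or $n^2$ quadruplets. Beyond that point it equals the statistical optimum. In the first range, every local minimum of a smoothed hinge objective in a large constant dimension meets the best guarantee available to any efficient learner.

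The constants depend on the profile, the radius and the accuracy, and they can be large. Algorithm 2 returns a predictor rather than an embedding. We have not bounded the time that a particular stochastic method needs to reach a local minimum. Nor have we determined the optimal error for uniform sampling, or for an embedding confined to the plane.

## Appendix

We use the following standard facts.

**(F1)** [30] Let $\varphi$ be 1-Lipschitz. The expected supremum, over $T\in\mathcal F$, of the population mean of $\varphi(yT(q))$ minus its sample mean is at most $2\operatorname{Rad}_m(\mathcal F)$.

**(F2)** [30] For a set of at most $2^D$ vectors $\boldsymbol v\in\{\pm1\}^m$, we have $\mathbb E\max_{\boldsymbol v}\sum_t\sigma_tv_t\le\sqrt{2mD\log2}$.

**(F3)** (Grothendieck [31]) If $\|\boldsymbol a_\alpha\|,\|\boldsymbol b_\beta\|\le1$, the matrix $(\langle\boldsymbol a_\alpha,\boldsymbol b_\beta\rangle)$ lies in twice the convex hull of the rank-one sign matrices.

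**(F4)** [32] For fixed symmetric $D\times D$ matrices $\boldsymbol A_s$, we have $\mathbb E\|\sum_s\sigma_s\boldsymbol A_s\|\le\big(2\log(2D)\,\|\sum_s\boldsymbol A_s^2\|\big)^{1/2}$.

Consider a list of at most $m$ pairs $(\alpha_t,\beta_t)$ that involves at most $D$ row and column indices in total. As in [33], (F2) and (F3) give
$$\mathbb E\sup_{\|\boldsymbol a_\alpha\|,\|\boldsymbol b_\beta\|\le1}\ \sum_t\sigma_t\langle\boldsymbol a_{\alpha_t},\boldsymbol b_{\beta_t}\rangle\le3\sqrt{mD}. \tag{4}$$
For an embedding of radius at most $R$, we also have
$$\|\boldsymbol x_i-\boldsymbol x_j\|^2=\big\langle(\boldsymbol x_i,\ \|\boldsymbol x_i\|^2/R,\ R),\ (-2\boldsymbol x_j,\ R,\ \|\boldsymbol x_j\|^2/R)\big\rangle. \tag{5}$$
The two vectors have norms at most $\sqrt3R$ and $\sqrt6R$. Thus the squared distance is $5R^2$ times an inner product of vectors in the unit ball.

### A. Proof of Lemma 1

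Let $H(\lambda)=\int(1-\lambda z)_+\,d\rho$. Since $\rho$ has non-negative mean, $H(\lambda)\ge1=H(0)$ for $\lambda<0$. Hence $2e_{\rm hinge}=\inf_{\lambda\in\mathbb R}H(\lambda)$. If $\mu\le\rho$ has mean zero, its mass equals $\int(1-\lambda z)\,d\mu$, which is at most $H(\lambda)$ for every $\lambda$.

It remains to attain the bound. If $\rho$ is supported on $[0,1]$, then $H(\lambda)\to\rho(\{0\})$ as $\lambda\to\infty$, and we take $\mu$ to be the atom at $0$.

Otherwise $\rho$ charges both open half-lines. The convex function $H$ is then coercive and has a minimizer $\lambda^*$. The set $\{\lambda^*z=1\}$ has at most one point. So the two one-sided derivatives of $H$ at $\lambda^*$ are $-\int z\psi\,d\rho$, for $\psi=\mathbf 1\{\lambda^*z<1\}$ and for $\psi=\mathbf 1\{\lambda^*z\le1\}$. Zero lies between them, so a convex combination $\psi$ of these two indicators has $\int z\psi\,d\rho=0$. The measure $\mu=\psi\rho$ has mean zero and mass $\int(1-\lambda^*z)\psi\,d\rho=H(\lambda^*)$.

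For the second identity, let $\check\rho$ be the reflection of $\rho$. The largest symmetric measure below $\rho$ is $\rho\wedge\check\rho$. Its mass is $1-\frac12\|\rho-\check\rho\|$, where the norm is the total variation norm. This norm is the supremum of $\int f\,d(\rho-\check\rho)$ over continuous $f$ with $|f|\le1$. That integral is twice the $\rho$-integral of the odd part of $f$. The mass is therefore $2e_{\rm stat}$. ∎

### B. Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** The loss $\ell$ is convex and 1-Lipschitz. It satisfies $\ell''\le1/(4\tau)$ and $0\le\ell(z)-(1-z)_+\le\tau\log2$.

Let $\boldsymbol V\in\mathbb R^{p\times n}$ have columns in the sets $\mathcal V_i=\{\boldsymbol v:\boldsymbol v\perp\boldsymbol x_i,\ \|\boldsymbol v\|\le R_1\}$. Then $\boldsymbol X_s=\sqrt{1-s^2}\,\boldsymbol X+s\boldsymbol V$ is feasible for $|s|\le1$, and
$$\Delta_q(\boldsymbol X_s)=(1-s^2)\Delta_q(\boldsymbol X)+s^2\Delta_q(\boldsymbol V)+2s\sqrt{1-s^2}\,\chi_q,$$
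where $\chi_q=\langle\boldsymbol x_l-\boldsymbol x_k,\boldsymbol v_l-\boldsymbol v_k\rangle-\langle\boldsymbol x_i-\boldsymbol x_j,\boldsymbol v_i-\boldsymbol v_j\rangle$. The bound on $\ell''$, followed by convexity, gives
$$\frac{F(\boldsymbol X_s)+F(\boldsymbol X_{-s})}2\le(1-s^2)F(\boldsymbol X)+s^2F(\boldsymbol V)+\frac{s^2}{2\tau m}\sum_t\chi_{q_t}^2 .$$
For small $s$ the left side is at least $F(\boldsymbol X)$. Hence
$$F(\boldsymbol X)\le F(\boldsymbol V)+\frac1{2\tau m}\sum_t\chi_{q_t}^2. \tag{6}$$

We now choose $\boldsymbol V$ at random. Let $\boldsymbol\Gamma$ have $p$ rows and independent $\mathcal N(0,1/p)$ entries. Put $\boldsymbol w_i=\boldsymbol\Gamma\boldsymbol u_i$, and let $\boldsymbol v_i$ be the point of $\mathcal V_i$ nearest to $\boldsymbol w_i$. For fixed $\boldsymbol x$ and $\boldsymbol u\ne\boldsymbol 0$,
$$\mathbb E\langle\boldsymbol x,\boldsymbol\Gamma\boldsymbol u\rangle^2=\frac{\|\boldsymbol x\|^2\|\boldsymbol u\|^2}p,\qquad\mathbb E(\|\boldsymbol\Gamma\boldsymbol u\|-\|\boldsymbol u\|)^2\le\frac{\mathbb E(\|\boldsymbol\Gamma\boldsymbol u\|^2-\|\boldsymbol u\|^2)^2}{\|\boldsymbol u\|^2}=\frac{2\|\boldsymbol u\|^2}p.$$
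The vector $\boldsymbol v_i$ is obtained from $\boldsymbol w_i$ by removing its component along $\boldsymbol x_i$ and then shortening it by at most $(\|\boldsymbol w_i\|-R_1)_+$. Thus $\mathbb E\|\boldsymbol v_i-\boldsymbol w_i\|^2\le3R_1^2/p$. The triangle inequality in $L^2$ now gives
$$\mathbb E\big(\|\boldsymbol v_i-\boldsymbol v_j\|-\|\boldsymbol u_i-\boldsymbol u_j\|\big)^2\le\frac{(7R_1)^2}p,\qquad\mathbb E\langle\boldsymbol x_i-\boldsymbol x_j,\boldsymbol v_i-\boldsymbol v_j\rangle^2\le\frac{(11R_1^2)^2}p .$$
All distances in $\boldsymbol U$ and $\boldsymbol V$ are at most $2R_1$. It follows that
$$\mathbb E|\Delta_q(\boldsymbol V)-\Delta_q(\boldsymbol U)|\le56R_1^2/\sqrt p,\qquad\mathbb E\chi_q^2\le484R_1^4/p.$$
Taking expectations in (6) gives $F(\boldsymbol X)\le F(\boldsymbol U)+298R_1^2/\sqrt p$. Passing from $F$ to $\widehat H$ costs at most $\tau\log2$. ∎

**Proof of Theorem 1.** By (4) and (5), the gap tables of all embeddings of radius at most $R_1$ form a set with $\operatorname{Rad}_m\le30R_1^2\sqrt{2n/m}$. By (F1), the hinge risk of the output exceeds its value of $\widehat H$ by at most twice this quantity in expectation.

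The output has $\widehat H\le\widehat H(\boldsymbol U)+1/m$ in the convex version. By Lemma 2, it has $\widehat H\le\widehat H(\boldsymbol U)+300R_1^2/\sqrt p$ in the non-convex version. The expectation of $\widehat H(\boldsymbol U)$ is the hinge risk of $\boldsymbol U$. Finally, the clipped predictor satisfies $1-yh(q)\le(1-y\Delta_q)_+$, so its error is at most half the hinge risk. ∎

### C. Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** The bound for $\mathcal C_r$ is (F2) with $D=rn$. The bound for $\mathcal K_4$ is (4) with $D=2n^2$.

For $\mathcal K_3$, fix a list $(i_t,j_t,k_t)_{t\le m}$ and put $b=\lceil\sqrt n\rceil$. Call a set of positions a *matching* if they have the same $i_t$, distinct $j_t$ and distinct $k_t$. Remove matchings of size $b$ one at a time until none remains. Call them $\mathcal I_1,\dots,\mathcal I_J$, so that $J\le m/b$.

*The remaining positions.* For each $i$, choose a maximal matching among the remaining positions with $i_t=i$. It has fewer than $b$ members. By maximality, every remaining position with $i_t=i$ shares its $j_t$ or its $k_t$ with one of these members.

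The remaining positions therefore split into two lists. In the first, $(i_t,j_t)$ takes at most $nb$ values. In the second, $(i_t,k_t)$ takes at most $nb$ values. Use the third representation in (1) for the first list, and the second representation for the second list. By (4), the two lists together contribute at most $6\sqrt{2mnb}$ to the expected supremum.

*The matchings.* The first representation in (1) and the Cauchy–Schwarz inequality give
$$\sum_{s=1}^J\sum_{t\in\mathcal I_s}\sigma_tT(q_t)\le\Big(J\sum_{s=1}^J\Big\|\sum_{t\in\mathcal I_s}\sigma_t\boldsymbol u_{j_tk_t}\Big\|^2\Big)^{1/2}\le\sqrt{J(m+W)}. \tag{7}$$
Here $W$ is the sum of the off-diagonal terms. By (2),
$$W=\sum_s\sum_{t\ne t'\in\mathcal I_s}\sigma_t\sigma_{t'}\langle\boldsymbol u_{j_tk_{t'}},\boldsymbol u_{j_{t'}k_t}\rangle=\sum_s\sum_{\alpha,\beta\in[n]^2}(\boldsymbol A_s)_{\alpha\beta}\langle\boldsymbol u_\alpha,\boldsymbol u_\beta\rangle .$$
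The matrix $\boldsymbol A_s$ has the entry $\sigma_t\sigma_{t'}$ in row $(j_t,k_{t'})$ and column $(j_{t'},k_t)$, for each ordered pair $t\ne t'$ in $\mathcal I_s$. These matrices are symmetric, independent and centered. Because $\mathcal I_s$ is a matching, each row and each column of $\boldsymbol A_s$ has at most one non-zero entry.

Let $d_\alpha$ be the number of $s$ for which row $\alpha$ of $\boldsymbol A_s$ is non-zero. This number does not depend on the signs, and $\sum_\alpha d_\alpha\le mb$. Put
$$\bar d=mb/n^2,\qquad\boldsymbol S=\operatorname{diag}(d_\alpha+\bar d),\qquad\tilde{\boldsymbol A}_s=\boldsymbol S^{-1/2}\boldsymbol A_s\boldsymbol S^{-1/2}.$$
For every choice of the vectors,
$$W\le\operatorname{tr}(\boldsymbol S)\,\Big\|\sum_s\tilde{\boldsymbol A}_s\Big\|\le2mb\,\Big\|\sum_s\tilde{\boldsymbol A}_s\Big\| .$$

Each $\tilde{\boldsymbol A}_s^2$ is diagonal. Its entry at $\alpha$ is at most $1/((d_\alpha+\bar d)\bar d)$, and it is non-zero for only $d_\alpha$ values of $s$. Thus $\|\sum_s\tilde{\boldsymbol A}_s^2\|\le1/\bar d$ for every choice of signs. We symmetrize the independent centered matrices with fresh signs, at the cost of a factor $2$, and apply (F4):
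$$\mathbb E\Big\|\sum_s\tilde{\boldsymbol A}_s\Big\|\le2\sqrt{2\log(2n^2)/\bar d}.$$
Hence $\mathbb E\sup W\le Cn\sqrt{mb\log n}$. By (7), Jensen's inequality and the bound for the remaining positions,
$$\operatorname{Rad}_m(\mathcal K_3)\le b^{-1/2}+C\Big(\frac{n^2\log n}{mb}\Big)^{1/4}+6\sqrt{\frac{2nb}m}.$$
Since $\sqrt n\le b\le2\sqrt n$ and $m\ge n^{3/2}$, the claim follows. ∎

**Proof of Theorem 2.** By (5) and (F3), the table $q\mapsto\Delta_q(\boldsymbol X)$ lies in $20R^2\mathcal C_r$. The set $\mathcal C_r$ is convex, symmetric and closed under pointwise products. Hence $h^*(q)=P(\Delta_q(\boldsymbol X))$ lies in $\Lambda\mathcal C_r\subseteq\Lambda\mathcal K_r$.

All gaps lie in $[-4R^2,4R^2]$, so $\|h^*\|_\infty\le1$ and $h^*$ is feasible. Since $P$ is odd, $\operatorname{err}(h^*)=\frac12\mathbb E[1-P(y\Delta_q(\boldsymbol X))]$. The output has sample error at most that of $h^*$ plus $1/m$. Fact (F1), applied with $\varphi(z)=1-z$, completes the proof. The argument for $\mathcal C_r$ is the same. ∎

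### D. Proof of Lemma 4

**(a)** For a code $w$, define $\boldsymbol\phi(w)=\big(2^{(t-B)/2}(w_t-\frac12)\big)_{t=0}^{B-1}$. Then
$$\|\boldsymbol\phi(w)-\boldsymbol\phi(w')\|^2=2^{-B}(w\oplus w'),\qquad\|\boldsymbol\phi(w)\|^2=S:=\tfrac14(1-2^{-B}).$$

If $r=4$, place an object with component $\kappa$ and code $w$ at $\sqrt{L_\kappa}\,(\boldsymbol\phi(w),0)$. The codes of $o_1$ and $o_2$ have bitwise sum $a$. By (3), the codes of $o_3$ and $o_4$ have bitwise sum $a'\oplus\xi$. This gives the formula.

If $r=3$, place the objects of groups $1$, $2$ and $3$, respectively, at
$$\sqrt{L_\kappa}\,(\boldsymbol\phi(w),0),\qquad\sqrt{L_\kappa}\,(\boldsymbol\phi(w),\sqrt S),\qquad\sqrt{L_\kappa}\,(\boldsymbol 0,\sqrt{2^{-B}w}).$$
By (3), the code of $o_3$ is $a'\oplus\xi$. The squared distances from $o_1$ to $o_2$ and to $o_3$ are therefore $L_\kappa(S+2^{-B}a)$ and $L_\kappa(S+2^{-B}(a'\oplus\xi))$. This again gives the formula. In both cases all squared norms are at most $L_\kappa\le2$.

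**(b)** Apply Assumption 1 with $rN$ variables and with $\theta/2$ in place of $\theta$. Split the variables into $r$ groups of size $N$, and keep the equations that have one variable in each group. Each equation is kept with probability at least $r!/r^r$, so at least $M$ remain with probability $1-o(1)$. We may thus assume that we are given $M$ equations $(v_1,\dots,v_r;\beta)$ with independent uniform indices in $[N]$.

For $0\le t\le B$, let $\mathcal H_t$ be the law of $M$ samples generated from a common random $\zeta$ as follows. Bits $0,\dots,t-1$ of each $c$ are computed by (3), and the other bits are fresh fair bits. Then $\mathcal H_B$ and $\mathcal H_0$ are the two laws in the statement.

Fix $t<B$. The key observation is that
$$(a\oplus a')_t=(ys_\kappa\bmod2^B)_t\oplus(\text{the carry into position }t).$$
This bit is determined by $y$, $\kappa$ and bits $0,\dots,t-1$ of $a$.

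Given the equations, draw bits $0,\dots,t-1$ of all the strings $\zeta_{g,v}$. Then produce one sample from each equation $(v_1,\dots,v_r;\beta)$:

1. Draw $\kappa$, $y$ and bits $0,\dots,t-1$ of $\xi$.
2. Compute bits $0,\dots,t-1$ of $c$ by (3).
3. Set $c_t=\beta\oplus(a\oplus a')_t$, which is possible by the observation.
4. Fill the higher bits of $c$ with fair bits.

If the bits $\beta$ are fair, the result has law $\mathcal H_t$. If they are noisy parities, the hidden assignment serves as bit $t$ of the strings $\zeta_{g,v}$, and the noise serves as $\xi_t$. The result then has law $\mathcal H_{t+1}$.

So every polynomial-time test has advantage $o(1)$ between consecutive laws. Since $B$ is constant, summing over $t$ proves the claim. ∎

### E. Proof of Theorem 3

Both parts use two devices.

*Rounding.* Fix a symmetric finite grid in $[-1,1]$ that contains $\pm1$ and has mesh at most $\delta/4$. Round each $z$ at random to its two neighboring grid points, in the way that preserves its mean. This operation preserves the mass, the mean and the symmetry of a measure. It moves $\rho$ by at most $\delta/4$ in $W_1$.

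*Fixed comparisons.* Any gap $z\in[-1,1]$ can be realized by one comparison on $r$ private objects on a line. Put all of them at $0$, except that $x_k=\sqrt z$ if $z\ge0$, and $x_j=\sqrt{-z}$ if $z<0$. With the label $+1$, these comparisons realize any profile on the grid, using a number of objects that does not depend on $n$.

**(b)** By Lemma 1, take a symmetric $\mu\le\rho$ of mass $2e_{\rm stat}$. Round $\mu$ and $\rho-\mu$. Realize the rounded $\mu$ by fixed comparisons with non-negative gaps and fair labels. Realize the rest by fixed comparisons with label $+1$. The resulting distribution belongs to $\mathcal P_r(n,\rho,\delta)$. Every predictor errs with probability $1/2$ on the first part, so its error is at least $e_{\rm stat}$.

**(a)** By Lemma 1, take $\mu\le\rho$ with mean zero and mass $w=2e_{\rm hinge}$. We may assume $w>0$. Round $\mu$ and $\rho-\mu$.

*Components.* The rounded $\mu/w$ is a finite mixture of mean-zero laws on at most two points. To see this, choose a positive atom and a negative atom. Subtract the largest possible multiple of the mean-zero law on those two points, and repeat. Each step removes an atom and keeps the mean zero, so at the end only an atom at $0$ can remain.

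Let $\pi_\kappa$ be the mixture weights. Component $\kappa$ is the law of
$$L_\kappa\big(\omega_\kappa-\mathbf 1\{U<\omega_\kappa\}\big),\qquad U\text{ uniform on }[0,1], \tag{8}$$
for some $L_\kappa\in[0,2]$ and $\omega_\kappa\in[0,1)$. Choose
$$B=\lceil\log_2(16/\delta)\rceil,\qquad\nu=\frac{\delta}{8B},\qquad s_\kappa=\lfloor2^B\omega_\kappa\rfloor .$$

Define $\mathcal D^*_\zeta$ as follows. With probability $w$, sample from $\mathcal D_\zeta$. Otherwise, sample from fixed comparisons that realize the rounded $\rho-\mu$, normalized. Take the largest $N$ for which all these objects fit in $[n]$, and place unused objects at the origin. Then $N=\Theta(n)$. The combined embedding has radius at most $\sqrt2$ and dimension $B+1\le\log_2(1/\delta)+6$.

*The profile.* Suppose first that $a$ is uniform and $\xi=0$. For either label, $y(a'-a)$ equals $s_\kappa-2^B$ with probability $s_\kappa2^{-B}$, and equals $s_\kappa$ otherwise. By Lemma 4(a), the signed gap then has law (8), with $s_\kappa2^{-B}$ in place of $\omega_\kappa$. Three corrections remain.

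- Replacing $\omega_\kappa$ by $s_\kappa2^{-B}$ moves the law (8) by at most $2L_\kappa2^{-B}\le\delta/4$ in $W_1$.
- The event $\xi\ne0$ has probability at most $B\nu$ and changes the gap by at most $2$. It contributes at most $\delta/4$.
- Given $\zeta$, the string $a$ is not exactly uniform. However, the empirical law of $(\zeta_{1,v})_{v\le N}$ converges in probability to the uniform law on the fixed set $\{0,1\}^B$, and hence so does the law of $a$. The gaps are bounded by $2$, so this contributes at most $\delta/4$ with probability $1-o(1)$.

Adding the rounding error, we conclude that $\mathcal D_\zeta^*\in\mathcal P_r(n,\rho,\delta)$ with probability $1-o(1)$ over $\zeta$.

*The reduction.* Consider a polynomial-time learner that uses $m\le n^{r/2-\theta}$ samples. For large $n$ we have $m+1\le N^{r/2-\theta/2}$. Given $m+1$ samples from $\mathcal D_\zeta$ or from $\mathcal D_0$, run the following test.

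1. Keep each of the first $m$ samples with probability $w$. Otherwise replace it by a draw from the fixed comparisons.
2. Train the learner on the result.
3. Accept if its predictor gives the correct label for sample $m+1$.

The number of unused objects is bounded by a constant. Treating each of its finitely many values separately, we obtain polynomial-time tests indexed by $N$.

Under $\mathcal D_0$ the test accepts with probability exactly $1/2$. By Lemma 4(b), it accepts with probability at most $1/2+o(1)$ under $\mathcal D_\zeta$. In that case, given $\zeta$, the training set consists of independent samples from $\mathcal D^*_\zeta$. The learner's error on $\mathcal D_\zeta^*$, averaged over $\zeta$, is therefore at least $w(1/2-o(1))$.

Errors are bounded by $1$, and only an $o(1)$ fraction of the secrets give a distribution outside $\mathcal P_r(n,\rho,\delta)$. Hence some distribution in the class forces error at least $e_{\rm hinge}(\rho)-o(1)$. ∎

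### F. Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Choose $\lambda\ge0$ with $\frac12\int(1-\lambda z)_+\,d\rho\le e_{\rm hinge}+\varepsilon/3$, and put $R_1=\max\{1,\sqrt\lambda R\}$.

Choose also an odd polynomial $P$ with $|P|\le1$ on $[-4R^2,4R^2]$ and $\frac12\int(1-P)\,d\rho\le e_{\rm stat}+\varepsilon/3$. To obtain one, approximate a nearly optimal $f$ uniformly on this interval by a polynomial, take its odd part, and shrink it slightly. Let $\Lambda$ be as in Theorem 2.

The functions $(1-\lambda z)_+$ and $P$ are Lipschitz on this interval. So, for small enough $\delta$, replacing $\rho$ by the profile of the embedding $\boldsymbol X$ in Definition 1 changes each integral by at most $\varepsilon/3$.

Part (a) follows from Theorem 1 with $\boldsymbol U=\sqrt\lambda\,\boldsymbol X$. Parts (b) and (c) follow from Theorem 2 and Lemma 3. In each case, a large enough $C_0$ makes the remaining terms at most $\varepsilon/3$. ∎

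**Proof of Corollary 1.** Use one component, with $L=1$, $s=1$, $B=\lceil\log_2(4/\eta)\rceil$ and $\nu=\eta/(4B)$. Take the largest $N$ for which the objects fit in $[n]$. Draw $\zeta$, and then draw $m$ samples from $\mathcal D_\zeta$.

By Lemma 4(a), a sample has $y\Delta_q(\boldsymbol X_\zeta)=2^{-B}\ge\eta/8$ unless the addition wraps around or $\xi\ne0$. As in Appendix E, for all but an $o(1)$ fraction of the secrets these events have total probability at most $\eta/2+o(1)$. The law of large numbers gives (a).

The $m$ gaps are quadratic polynomials in $np$ variables. For $m\ge np\ge2$ they have at most $(100m/(np))^{np}$ sign patterns, counting zero as a sign [34]. Under $\mathcal D_0$ the labels are independent of the comparisons. By Hoeffding's inequality and a union bound, the probability that some embedding in $\mathbb R^p$ satisfies more than $(1/2+\varepsilon)m$ comparisons is at most
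$$\Big(\frac{100m}{np}\Big)^{np}e^{-2\varepsilon^2m}.$$
This is $o(1)$ when $C_\varepsilon$ is large enough. Counting the comparisons satisfied by the algorithm's output is a polynomial-time test, so Lemma 4(b) gives (b). ∎
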